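# Lifelong Hyper-Policies in Ergodic Environments: What Can Be Anticipated and How Often to Retrain

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyper-policy maps time to policy parameters, so that a lifelong agent can act on a forecast between two retrainings. We determine what such forecasts are worth and how often they must be renewed. We consider one reset-free trajectory in a finite time-varying MDP, with finitely many policies and reward values, where the current state has a bounded influence on the future return. When a hidden stationary ergodic process drives the variation, the best long-run reward of agents retrained with vanishing frequency equals that of an oracle observing the Pinsker factor of the process. Hyper-policies built on Fourier encodings of time reach exactly the value of its Kronecker factor.

Our main theorem characterizes the prescribed retraining times $t_1<t_2<\cdots$ with which a single agent attains a given benchmark in all these environments. The value of the best fixed policy is attainable if and only if retraining never stops. The Kronecker value is attainable if and only if $t_{k+1}/t_k\to1$. The Pinsker value is attainable if and only if the long-run fraction of time spent more than $h$ steps after a retraining vanishes as $h\to\infty$. The algorithms behind the last two statements also have no-regret guarantees without ergodicity. One of them, a form of regret matching, learns unknown frequencies without searching over them.

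## 1 Introduction

Most guarantees in Reinforcement Learning (RL) concern an agent that can restart a fixed task many times. A *lifelong* agent has a single trajectory, along which the task keeps changing. The usual theory treats change as a cost and bounds the regret by the total variation of the environment (Cheung et al. 2020; Wei and Luo 2021). Yet an environment with seasons has variation linear in time, and may still be easy to anticipate.

Liotet et al. (2022) proposed to exploit such regularities through a *hyper-policy* whose only input is time. Their algorithm, POLIS, feeds a Fourier encoding of time to a network that outputs policy parameters, and retrains it at fixed intervals. They bound the bias and variance of an estimator of future performance, and give experimental evidence that predictable non-stationarity can be exploited. This design raises three questions. Which part of a changing environment is predictable? How much of that part can a Fourier encoding express? How often must the agent retrain in order to obtain it?

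In this paper, we answer the three questions for finite MDPs that have bounded state influence and are driven by an arbitrary hidden ergodic process. We first formalize agents with limited retraining (Section 3). We then give algorithms, identify the values that hyper-policies can reach, and prove the following thresholds for an agent that does not know the process (Section 4).

| Benchmark | Information it uses | Necessary and sufficient schedule |
|---|---|---|
| Best fixed policy | None | Infinitely many retrainings |
| Best Fourier hyper-policy | Kronecker factor | $t_{k+1}/t_k\to1$ |
| Best compressible hyper-policy | Pinsker factor | Tight (Definition 1) |

For instance, doubling the time between retrainings fails for the second benchmark, while $t_k=k^2$ succeeds. For the third, every constant period succeeds, however long, and every schedule whose gaps tend to infinity fails. We discuss the literature in Section 5 and give separating examples in Section 6. All proofs are in Appendix A.

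## 2 Preliminaries

This section fixes the model and states the known results that we use. We write $\mathbb T=\mathbb R/\mathbb Z$ and $\mathrm e(x)=\exp(2\pi\mathrm i x)$. Time intervals are sets of integers, and TV denotes total variation distance.

**Lifelong RL.** Fix finite sets of states, actions and reward values in $[0,1]$. Fix also a finite set $\Theta$ of parameters, each defining a Markov policy $\pi_\theta$. An *environment* is a sequence $(M_t)_{t\ge1}$, where $M_t(\cdot|x,a)$ is the joint law of the reward and the next state. The initial state $x_1$ is fixed. At time $t$ the agent selects $\theta_t$, draws $a_t\sim\pi_{\theta_t}(\cdot|x_t)$, and observes only $(a_t,r_t,x_{t+1})$. There are no resets.

For a word $u\in\Theta^b$, let $R_s(u;x)$ be the expected total reward of playing $u$ on $(s,s+b]$ from $x_{s+1}=x$. Let $R_s(u)=\min_xR_s(u;x)$. Every environment in this paper satisfies the following condition.

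**Assumption 1 (Bounded State Influence).** There is $H<\infty$ such that $R_s(u;x)\le R_s(u)+H$ for all $s,b,u,x$.

Our algorithms do not know $H$. The assumption holds with $H=1/\eta$ if, at each time, any two next-state distributions are within TV distance $1-\eta$. Mixing conditions of this kind are standard in online MDPs (Even-Dar et al. 2009).

**Ergodic environments.** Let $\sigma$ be an invertible ergodic measure-preserving map of a standard probability space. An *ergodic environment* draws a hidden point $z$ and sets $M_t=\mathsf M(\sigma^tz)$, where $\mathsf M$ is measurable and Assumption 1 holds with one $H$ for all $z$. Thus $R_s(u)=R_0(u)\circ\sigma^s$. Each realization is a non-stationary MDP, and only its statistics are invariant in time.

A *factor* is a sub-σ-field invariant under $\sigma$. The *Kronecker factor* $\mathcal K$ is generated by the eigenfunctions, that is, the maps $\chi$ into $\mathbb T$ with $\chi\circ\sigma=\chi+\omega$ for a constant $\omega$. The *Pinsker factor* $\Pi\supseteq\mathcal K$ is the largest factor of zero entropy. Besides the theorems of Birkhoff and Kingman, we use three facts.

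- **(F1)** The remote past of a finite-valued stationary process defined on the system is contained in the Pinsker factor. Taking the product with an i.i.d. process does not enlarge that factor (Rokhlin and Sinai 1961; Glasner 2003, Ch. 18).
- **(F2)** If $f$ is bounded and $\mathbb E[f|\mathcal K]=0$, then almost surely $\frac1T\sum_{s<T}f(\sigma^sz)\,\mathrm e(s\xi)\to0$ for all $\xi$ simultaneously (Wiener and Wintner 1941; Assani 2003).
- **(F3)** Consider the shift-invariant laws on $\{0,1\}^{\mathbb Z}$, a compact metrizable space in the weak topology. Laws supported on one periodic orbit are dense, and the ergodic laws of zero entropy form a dense $G_\delta$ set (Parthasarathy 1961; Sigmund 1970).

**Adversarial bandits.** We use the following consequence of the pseudo-regret bound for Exp4 (Auer et al. 2002; Bubeck and Cesa-Bianchi 2012).

- **(F4)** In each of $L$ rounds, a learner picks one of $K$ arms and sees a reward in $[0,1]$. Given the past, arm $u$ has mean at least a deterministic number $y_i(u)$ in round $i$. Each of $N$ experts recommends fixed distributions $q_1,\dots,q_L$ on the arms. Then Exp4 earns in expectation at least $\sum_i\langle q_i,y_i\rangle-\sqrt{2LK\log N}$, for every expert.

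## 3 Lifelong Hyper-Policies with Limited Retraining

An *agent* $\mathfrak A$ has a private random seed. At time $t_0=0$ and at each retraining time $t_k$, it outputs a *plan*, which is a sequence of parameters for all later steps. The plan depends on the seed and on the observations up to step $t_k$, and is followed until the next retraining. Between retrainings the actions still react to the state, but the parameters depend on time alone.

Retraining times may be stopping times. If $N_T$ of them occur by time $T$, the *retraining frequency* is $\limsup_T\mathbb E[N_T]/T$. A deterministic sequence of retraining times, known to the agent, is a *schedule*.

**Definition 1.** The *age* of step $t$ is $t-\max\{t_k:t_k<t\}$. Let $\rho_h$ be the upper density of the steps of age greater than $h$. The schedule is *tight* if $\rho_h\to0$ as $h\to\infty$.

A *hyper-policy* is a sequence $\nu=(\nu_t)$ in the simplex $\Delta(\Theta)$, from which the $\theta_t$ are drawn independently. We consider the following classes.

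- $\nu$ is *Fourier* if $\nu_t=g(t\omega)$ for some $d$, some $\omega\in\mathbb T^d$ and some continuous $g:\mathbb T^d\to\Delta(\Theta)$. This is the form of time dependence used in POLIS, with arbitrary frequencies and an arbitrary network.
- $\nu$ is *trigonometric* if $\nu_t(\theta)=\sum_jc_{\theta j}\,\mathrm e(t\omega_j)$ with finite sums. This is a special case of the previous class, and we set $W(\nu)=\sum_{\theta,j}|c_{\theta j}|$.
- $\nu$ is *compressible* if for every $\varepsilon>0$ there are $n$ and a codebook $\mathcal W\subset\Delta(\Theta)^n$ with $|\mathcal W|\le\exp(\varepsilon n)$ such that

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}D_t\le\varepsilon,\qquad D_t=\min_{w\in\mathcal W}\frac1n\sum_{i=1}^n\mathrm{TV}(\nu_{t+i},w_i).
$$

Fourier hyper-policies are compressible, since a finite net of phases gives a codebook whose size does not depend on $n$.

In a fixed environment, $J_T(\nu)$ and $J_T(\mathfrak A)$ denote expected average rewards over the first $T$ steps. In an ergodic environment, $\bar J_T$ denotes their expectation over $z$. An agent *attains* $V$ if $\liminf_T\bar J_T(\mathfrak A)\ge V$.

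Our benchmarks are oracles that choose a plan after observing a factor $\mathcal G$:

$$
v_b(\mathcal G)=\mathbb E\Big[\max_{u\in\Theta^b}\mathbb E[R_0(u)\mid\mathcal G]\Big],\qquad V(\mathcal G)=\lim_{b\to\infty}\frac{v_b(\mathcal G)}b=\sup_b\frac{v_b(\mathcal G)}b .
$$

The limit exists because $R_0(uu')\ge R_0(u)+R_b(u')$ makes $v_b$ superadditive. By Kingman's theorem, $R_0(\theta,\dots,\theta)/b$ converges almost surely and in $L^1$ to a constant $V_\theta$. Setting $V_{\rm fix}=\max_\theta V_\theta$, we have

$$V_{\rm fix}\le V(\mathcal K)\le V(\Pi).$$

## 4 Anticipation and Its Retraining Cost

We begin with an estimator (Section 4.1) and with algorithms for arbitrary environments (Section 4.2). We then identify the values reached by hyper-policies (Section 4.3) and state the thresholds (Section 4.4).

### 4.1 Block Return Estimation

We treat the $K=|\Theta|^b$ words on a block $(s,s+b]$ as arms. Let $\lambda$ be a distribution on words chosen before the block. With probability $\gamma$ the agent *explores* by playing a uniform word. Otherwise it draws a word from $\lambda$. It then forms the importance sampling estimate

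$$
\widehat y(u)=\frac K\gamma\,\mathbf 1\{u\text{ was explored}\}\;\frac1b\sum_{t=s+1}^{s+b}r_t .\tag{1}
$$

**Lemma 1.** *Let $\nu$ be a hyper-policy and $q(u)=\prod_{l=1}^b\nu_{s+l}(u_l)$. The expected reward of $\nu$ on the block exceeds that of the agent by at most*

$$b\,\mathbb E\langle q-\lambda,\widehat y\rangle+\gamma b+H.$$

### 4.2 Regret Matching in a Fourier Norm

Unknown frequencies must be resolved to precision about $1/T$. Exponential weights over a grid of frequencies therefore gives a regret bound with a factor $\sqrt{\log T}$, which is too large to yield the exact threshold. We avoid the grid as follows. For $v\in\mathbb R^N$ and an even $p\ge4$, define

$$
\|v\|=\Big(N^{1-p}\int_0^1\Big|\sum_{i=1}^Nv_i\,\mathrm e(i\xi)\Big|^p\,d\xi\Big)^{1/p}.
$$

The learner stores the whole time series of its regret for each arm. It keeps each series close, in this norm, to the cone of nonpositive sequences. The gradient of the norm extends the oscillations of past regret into the future, and this provides the next plan.

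> **Algorithm 1: Fourier regret matching**
>
> **Input:** $N$ rounds split into consecutive batches, $K$ arms, an even $p\ge4$.
>
> Set $v^u=0\in\mathbb R^N$ for every arm $u$. For each batch $k$:
>
> 1. Let $\bar v^u$ minimize $\|v'\|^2$ subject to $v'\ge v^u$ coordinatewise. Let $w^u$ be the gradient of $\|\cdot\|^2$ at $\bar v^u$.
> 2. For every round $i$ of the batch, output $\lambda_i(u)\propto w_i^u$. Use the uniform distribution if these weights all vanish.
> 3. After the batch, receive its reward vectors $\widehat y_i$. Let $\Gamma_k^u\in\mathbb R^N$ equal $\widehat y_i(u)-\langle\lambda_i,\widehat y_i\rangle$ on the batch and zero elsewhere. Add $\Gamma^u_k$ to $v^u$.

**Lemma 2.** *The weights $w_i^u$ are nonnegative. For every trigonometric sequence $q$ of distributions on the arms and every $k$,*

$$
\frac1N\sum_{i\in\text{first }k\text{ batches}}\langle q_i-\lambda_i,\widehat y_i\rangle\le2W(q)\Big(p\sum_{l\le k}\sum_u\|\Gamma_l^u\|^2\Big)^{1/2}.\tag{2}
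$$

*Moreover, if $v$ has at most $\delta N$ nonzero entries, each bounded by $G$ in absolute value, then*

$$\|v\|\le G\delta^{1-1/p}.\tag{3}$$

With a single state, this gives a finite-time bound whose leading term does not depend on the lifetime.

**Theorem 1.** *Consider one state, $K=|\Theta|$ policies and a lifetime $T=Bh$, with $B\ge2$ and retraining every $h$ steps. There are universal constants $C,c>0$ and an agent such that, for every environment and every trigonometric $\nu$,*

$$
J_T(\nu)-J_T(\mathfrak A)\le C\,W(\nu)\Big(\sqrt{\frac{K\log B}B}+\frac{K^{3/2}\log B}{T^{1/8}}\Big).
$$

*Conversely, with two deterministic policies and binary rewards, every agent on this schedule has $J_T(\nu)-J_T(\mathfrak A)\ge c\sqrt{(\log B)/B}$ for some environment and some $\nu$ with $W(\nu)\le2$.*

For general MDPs, we say that an agent has *no regret* against a class if

$$\limsup_T\big(J_T(\nu)-J_T(\mathfrak A)\big)\le0$$

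for every $\nu$ in the class, every initial state and every environment satisfying Assumption 1. Ergodicity is not required here.

**Theorem 2.**

1. *For every infinite schedule with $t_{k+1}/t_k\to1$, some agent following it has no regret against Fourier hyper-policies.*
2. *For every tight schedule, some agent following it has no regret against compressible hyper-policies.*

### 4.3 Value Analysis

We now identify what the two classes are worth. In the suprema below, the hyper-policy may be chosen with knowledge of the entire realization of the environment.

**Theorem 3.** *In every ergodic environment the following statements hold.*

1. *Almost surely,*
$$
\sup_{\nu\ \mathrm{Fourier}}\liminf_TJ_T(\nu)=V(\mathcal K),\qquad\sup_{\nu\ \mathrm{compressible}}\liminf_TJ_T(\nu)=V(\Pi).
$$
2. *For every $\varepsilon>0$ there is $\varphi>0$ such that every agent with retraining frequency at most $\varphi$ has $\limsup_T\bar J_T\le V(\Pi)+\varepsilon$. The agent may know the law of the environment and choose its retraining times from the data.*
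3. *Some agent that knows this law attains $V(\Pi)$ with retraining frequency zero.*

The Pinsker value is thus the best compressible fit in hindsight, and also the best performance of a rarely retrained agent. It gives a precise meaning to predictable non-stationarity. Reward above $V(\Pi)$ can only be obtained by retraining at a positive frequency.

### 4.4 Retraining Thresholds

A schedule *suffices* for a benchmark if, for every choice of the finite sets and policies of Section 2, a single agent following it attains the benchmark in all ergodic environments. The following is our main result.

**Theorem 4.**

- **(a)** *A schedule suffices for $V_{\rm fix}$ if and only if it is infinite.*
- **(b)** *A schedule suffices for $V(\mathcal K)$ if and only if it is infinite and $t_{k+1}/t_k\to1$.*
- **(c)** *A schedule suffices for $V(\Pi)$ if and only if it is tight.*

*The three conditions are already necessary with one state, two deterministic policies and binary rewards. In that setting, moreover:*

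- **(d)** *No agent, even with data-driven retraining times, both attains $V(\Pi)$ and has retraining frequency zero in every ergodic environment.*

The proof of (b) shows more. On a schedule violating its condition, any agent that is optimal in all periodic environments is worse than a *fixed* policy in some ergodic environment, by a constant margin and at infinitely many horizons. Such an agent must eventually trust every periodic pattern. It can then be caught by a change of phase early in a long gap.

Part (d) should be compared with Theorem 3. An agent that knows the law can let its retraining frequency vanish. An agent that must attain $V(\Pi)$ under every law cannot always do so, although any fixed training period is enough.

## 5 Related Works

Our setting follows Liotet et al. (2022), who build on the performance forecasting of Chandak et al. (2020). Their bias analysis assumes Lipschitz drift. Our results need no smoothness and concern the limits of the whole approach. They are not a convergence analysis of POLIS.

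Regret bounds for recurring structure are known for MDPs with a known period (Aniket and Chattopadhyay 2023) and for seasonal bandits (Chen et al. 2020). Jayraj et al. (2026) study bandits with unknown oscillators. Closest to our use of entropy is the work of Min and Russo (2023), who bound the regret of Thompson sampling by the entropy rate of the optimal action. Their agent knows the law of the environment and updates at every step.

The timing of updates is studied for i.i.d. bandits by Perchet et al. (2016), and for time-varying MDPs by Lee et al. (2024) and Musavi and Ornik (2026). We are not aware of earlier necessary and sufficient conditions on retraining times like those of Theorem 4.

Universal decision rules under full observation are classical, both for ergodic processes (Algoet 1994) and for individual sequences (Feder et al. 1992). The link between zero entropy and predictability is also classical. Our compressible hyper-policies adapt the deterministic sequences of Kamae (1973) and Rauzy (1976). That correlation with such sequences passes through the Pinsker factor is a theme of Furstenberg (1967) and Kanigowski et al. (2023). Theorem 3 carries this principle to control with bandit feedback and no resets.

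Lastly, Algorithm 1 combines approachability (Blackwell 1956), potential-based regret matching (Hart and Mas-Colell 2001) and $p$-norm potentials (Gentile 2003). The comparators play the role of time-selection functions (Blum and Mansour 2007). For $p=4$, our norm is a normalization of the $U^2$ norm of Gowers (2001). The use of blocks to remove the effect of memory is standard (Arora et al. 2012).

## 6 Examples

In the *guessing game* there is one state, each of two policies always plays its own action in $\{0,1\}$, and $r_t=\mathbf 1\{a_t=Z_t\}$ for a binary process $Z$. Let $\omega$ be irrational and let $z_1,z_2$ be independent uniform phases. Fractional parts are denoted by $\operatorname{frac}$.

| Process $Z_t$ | $V_{\rm fix}$ | $V(\mathcal K)$ | $V(\Pi)$ |
|---|---|---|---|
| Season: $\mathbf 1\{\operatorname{frac}(z_1+t\omega)<1/2\}$ | $1/2$ | $1$ | $1$ |
| Chirp: $\mathbf 1\{\operatorname{frac}(z_2+tz_1+\binom t2\omega)<1/2\}$ | $1/2$ | $1/2$ | $1$ |
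| Markov chain that flips with probability $\eta\in(0,1/2)$ | $1/2$ | $1/2$ | $1/2$ |

The chirp comes from the skew shift, which has zero entropy and whose Kronecker factor is generated by $z_1$. It is fully predictable, yet no fixed Fourier hyper-policy beats guessing.

The Markov chain has a trivial Pinsker factor. For small $\eta$ it changes rarely, and an agent retrained at every step earns $1-\eta$. None of this gain survives when the retraining frequency vanishes. Slow variation and predictability are therefore distinct properties.

## 7 Conclusion

For finite ergodic environments with bounded state influence, we showed that the Pinsker factor determines what a rarely retrained agent can earn, and that the Kronecker factor determines what a Fourier encoding can express. We also characterized the schedules on which these values can be learned.

Beyond the one-state case our guarantees are asymptotic, and the block construction is exponential in the block length. Efficient finite-time versions, and extensions to continuous states and parameters, remain open.

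## A Proofs and Derivations

We first record two consequences of Assumption 1. For a given block length $b$, put

$$R_s(\nu)=\sum_{u\in\Theta^b}R_s(u)\prod_{l=1}^b\nu_{s+l}(u_l).$$

Under $\nu$, the word played on a block is independent of the state at its start. Hence

$$
R_s(\nu)\le\text{expected reward of }\nu\text{ on }(s,s+b]\le R_s(\nu)+H.\tag{4}
$$

Changing one parameter of a word changes its return by at most $1+H$. Replacing one coordinate at a time gives

$$
|J_T(\nu)-J_T(\nu')|\le(1+H)\sup_t\mathrm{TV}(\nu_t,\nu'_t).\tag{5}
$$

The Fejér means of a continuous $g:\mathbb T^d\to\Delta(\Theta)$ take values in $\Delta(\Theta)$ and converge uniformly to $g$. By (5), asymptotic upper bounds for Fourier hyper-policies need only be proved for trigonometric ones.

### A.1 Proof of Lemma 1

Let $x$ be the agent's state at the start of the block. Given the past, $\widehat y(u)$ has mean $R_s(u;x)/b$, and the agent earns at least $\sum_u\lambda(u)R_s(u;x)-\gamma b$ in expectation. By (4), $\nu$ earns at most $\sum_uq(u)R_s(u;x)+H$, whatever $x$ is. Subtract and take expectations. ∎

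### A.2 Proof of Lemma 2

Write $P_v(\xi)=\sum_iv_i\,\mathrm e(i\xi)$. We need three properties of the norm.

*Short supports.* Under the hypothesis of (3), Parseval's identity gives

$$\int|P_v|^p\le\sup|P_v|^{p-2}\int|P_v|^2\le(G\delta N)^{p-2}\,G^2\delta N,$$

which is (3).

*Correlation with a character.* The polynomial $P_v^{p/2}$ has at most $pN/2$ terms. Cauchy–Schwarz and Parseval give $|P_v(\xi)|^p\le\frac{pN}2\int|P_v|^p$. Therefore

$$|P_v(\xi)|\le2N\|v\|\quad\text{for all }\xi.\tag{6}$$

*Smoothness.* Let $F(\tau)=N^{1-p}\int|P_v+\tau P_\Gamma|^p$. Differentiating twice and applying Hölder's inequality gives $F''\le p(p-1)F^{1-2/p}\|\Gamma\|^2$. Where $F>0$, it follows that

$$(F^{2/p})''\le\tfrac2pF^{2/p-1}F''\le2(p-1)\|\Gamma\|^2.$$

The squared norm is continuously differentiable everywhere, so

$$
\|v+\Gamma\|^2\le\|v\|^2+\langle\nabla\|\cdot\|^2(v),\Gamma\rangle+p\|\Gamma\|^2.\tag{7}
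$$

Now let $\Phi(v)=\min_{v'\ge v}\|v'\|^2$. Increasing a coordinate of $\bar v^u$ preserves feasibility, so optimality implies $w^u\ge0$. Since $\bar v^u+\Gamma_k^u\ge v^u+\Gamma^u_k$, inequality (7) yields

$$\Phi(v^u+\Gamma_k^u)\le\Phi(v^u)+\langle w^u,\Gamma_k^u\rangle+p\|\Gamma_k^u\|^2.$$

For every round $i$ of the batch, the choice $\lambda_i\propto w_i$ gives $\sum_uw_i^u\big(\widehat y_i(u)-\langle\lambda_i,\widehat y_i\rangle\big)=0$. The linear terms thus cancel when summed over $u$. After $k$ batches,

$$\sum_u\Phi(v^u)\le p\sum_{l\le k}\sum_u\|\Gamma_l^u\|^2.\tag{8}$$

Let $q^u=(q_i(u))_{i\le N}$, and let $W_u$ be the sum of the absolute values of its coefficients. Let $\bar v^u$ be the minimizer for the current $v^u$. Using $q^u\ge0$ and then (6),

$$
\sum_{i\in\text{first }k\text{ batches}}\langle q_i-\lambda_i,\widehat y_i\rangle=\sum_u\langle q^u,v^u\rangle\le\sum_u\langle q^u,\bar v^u\rangle\le2N\sum_uW_u\sqrt{\Phi(v^u)}.
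$$

As $\sum_uW_u=W(q)$, inequality (8) gives (2). ∎

### A.3 Proof of Theorem 1

*Upper bound.* Here $H=0$. Run Algorithm 1 on the estimates (1), with $b=1$, $N=T$ and $B$ batches of length $h$. Take $\gamma=T^{-1/8}$ and $p=2\lceil\log B\rceil+2$, and put $G=K/\gamma$.

Write $\Gamma_k^u=\bar\Gamma+\zeta$, where $\bar\Gamma_i$ is the mean of the $i$-th entry given the past. Since $|\bar\Gamma_i|\le1$, inequality (3) gives $\|\bar\Gamma\|^2\le B^{2/p-2}\le3B^{-2}$.

The $\zeta_i$ are martingale differences bounded by $2G$, and they vanish outside the batch. Azuma's inequality gives $\mathbb E|P_\zeta(\xi)|^p\le(C_1G\sqrt{ph})^p$ for every $\xi$, with a universal constant $C_1$. By Jensen's inequality and $p\ge4$,

$$\mathbb E\|\zeta\|^2\le C_1^2G^2ph\,T^{2/p-2}\le C_1^2G^2p\,T^{-1/2}/B.$$

Lemmas 1 and 2 now give

$$J_T(\nu)-J_T(\mathfrak A)\le\gamma+2W(\nu)\sqrt{2pK\big(3/B+C_1^2G^2p\,T^{-1/2}\big)}.$$

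Substituting the parameters and using $W(\nu)\ge1$ proves the claim.

*Lower bound.* In the guessing game, let $2Z_t-1$ equal an independent uniform sign $\epsilon_k$ throughout the $k$-th period. Averaged over the signs, every agent on this schedule earns $1/2$.

For $|\xi|\le1/2$, let $\nu_t(1)=\frac12+\frac12\cos2\pi(\xi t/h+\phi)$, so that $W(\nu)\le2$. With the best phase $\phi$,

$$
J_T(\nu)-\frac12=\frac1{2T}\Big|\sum_{k=1}^B\epsilon_k\,\mathrm e(k\xi)\Big|\,\Big|\sum_{i=1}^h\mathrm e(i\xi/h)\Big|\ge\frac1{\pi B}\Big|\sum_{k=1}^B\epsilon_k\,\mathrm e(k\xi)\Big|.
$$

By Salem and Zygmund (1954), $\mathbb E\max_\xi|\sum_{k\le B}\epsilon_k\,\mathrm e(k\xi)|\ge c_1\sqrt{B\log B}$ for a universal $c_1>0$. Some realization of the signs therefore gives the stated regret. ∎

### A.4 Proof of Theorem 2

**Fourier hyper-policies.** The agent starts afresh in each epoch $(2^j,2^{j+1}]$, which requires no data. Since $t_{k+1}/t_k\to1$, there are numbers $\delta_j\to0$ with $\delta_j\ge2^{-j/2}$ such that, for large $j$, every subinterval of the epoch of length $\delta_j2^j$ contains a retraining time. Choosing cuts greedily, we split the epoch at no more than $1/\delta_j$ retraining times into pieces of length at most $2\delta_j2^j$.

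Choose a power of two $b=b_j\to\infty$ with $b_j=o(\log(1/\delta_j))$. Divide the epoch into $N=2^j/b$ blocks, and put $\gamma=1/b$, $K=|\Theta|^b$ and $G=Kb$. On a block that straddles a cut, play arbitrarily and set $\widehat y=0$. These blocks cover at most $b/\delta_j=o(2^j)$ steps.

Run Algorithm 1 on the estimates (1) with $p=4$. Each batch consists of the blocks that start in one piece. This agent follows the schedule.

The fractions of nonzero entries in the batches are at most $2\delta_j$ and sum to at most one. By (3), $\sum_l\|\Gamma_l^u\|^2\le G^2\sqrt{2\delta_j}$ for each $u$.

Let $\nu$ be trigonometric. Its word distribution $q_i$ on block $i$ is trigonometric in $i$, with $W(q)\le W(\nu)^b$. By Lemmas 1 and 2, the regret on any initial part of the epoch, divided by $2^j$, is at most

$$
\frac{1+H}b+4W(\nu)^b\sqrt K\,G\,(2\delta_j)^{1/4}+2\delta_j+o(1).
$$

The term $2\delta_j$ accounts for an unfinished piece. The second term equals $\exp(O(b_j))\,\delta_j^{1/4}$, so the whole expression tends to zero. Summing over epochs gives regret $o(T)$.

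**Compressible hyper-policies.** We define the agent on two levels. It plays a fixed policy whenever nothing else is specified.

*The master.* Epoch $m$ consists of $m^2$ rounds of $m$ steps. Each round is an interval $(s,s+m]$, where $s$ is the first retraining time at or after the end of the previous round. In epoch $m$, the master uses (F4) to select one of the first $m$ base learners in each round. It has one expert for each of them, and its reward is the round's average reward.

*The base learners.* These are indexed by the countably many triples $(b,n,\mathcal W)$, where $\mathcal W\subset\Delta(\Theta)^n$ is finite with rational entries. A base learner starts afresh in each round. It places blocks of length $b$ in the round, each starting at the first available retraining time, for as long as they fit.

On these blocks it runs Exp4 with $K=|\Theta|^b$ arms. An expert is specified by a residue $o$ modulo $n$ and by a codeword for each window $(t,t+n]$ inside the round with $t\equiv o$. The expert is uniform on the remaining steps, and recommends the product distribution on each block.

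Every decision that uses data is made at a retraining time, so the agent follows the schedule.

*Regret on the blocks.* Fix a compressible $\nu$, integers $h,b$ and $\varepsilon>0$. Take $n$ and $\mathcal W$ from the definition of compressibility. We may assume that the entries are rational, by applying the definition with $\varepsilon/2$ and rounding. Consider the base learner $(b,n,\mathcal W)$ and the blocks it would use, whose locations are deterministic.

In a round $(s_0,s_0+m]$ it has at most $n\exp(\varepsilon m)$ experts. Averaging over $o$ shows that one of them, $w$, satisfies

$$\sum_{t=s_0+1}^{s_0+m}\mathrm{TV}(\nu_t,w_t)\le\sum_{t=s_0}^{s_0+m-1}D_t+2n.$$

Block returns lie in $[0,b]$, and TV is subadditive over products. By (F4), given any past, this learner earns in the round at least

$$
\sum_{\text{blocks }(s,s+b]}R_s(\nu)-b\sum_{t=s_0}^{s_0+m-1}D_t-2bn-\sqrt{2bmK(\varepsilon m+\log n)}.
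$$

Once $m$ exceeds the index of this learner, (F4) shows that the master falls short of the sum of these quantities over epoch $m$ by at most $m\sqrt{2m^3\log m}=o(m^3)$. At time $T$, the rounds of the unfinished epoch cover $o(T)$ steps, and $o(T)$ rounds have started in total.

*Steps outside the blocks.* Such a step either lies among the last $b$ steps of a round, or belongs to a wait for the next retraining. There are at most $T/b+o(T)$ waits by time $T$. Ages increase strictly during a wait, so each wait contains at most $h$ steps of age at most $h$. The steps outside the blocks thus have upper density at most $\rho_h+h/b$.

Combining these bounds with (4),

$$
\limsup_T\big(J_T(\nu)-J_T(\mathfrak A)\big)\le\rho_h+\frac{h+H}b+b\varepsilon+\sqrt{2bK\varepsilon}.
$$

The agent does not depend on $h$, $b$ or $\varepsilon$. Let $\varepsilon\to0$, then $b\to\infty$, then $h\to\infty$. ∎

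### A.5 Proof of Theorem 3

**Step 1: lower bounds in part 1.** Fix $b$. For a bounded function $f$, the limits $\lim_L\frac1L\sum_{j<L}f(\sigma^{o+jb}z)$ exist almost surely, and their average over $o\in\{0,\dots,b-1\}$ is $\mathbb Ef$. Some offset $o$, depending on $z$, therefore gives a limit of at least $\mathbb Ef$. We call it a good offset for $f$.

For the Pinsker factor, let $\psi(z)\in\Theta^b$ be a $\Pi$-measurable maximizer in the definition of $v_b(\Pi)$. Then $\mathbb E R_0(\psi)=v_b(\Pi)$. Take a good offset $o$ for $R_0(\psi)$, and play $\psi(\sigma^sz)$ on $(s,s+b]$ for every $s\equiv o\pmod b$. By (4), this hyper-policy has $\liminf J_T\ge v_b(\Pi)/b$, from any initial state.

It is almost surely compressible. Indeed, for $t\ge b$ its restriction to $(t,t+n]$ is determined by $(t-o)\bmod b$ and by the word $(\psi(\sigma^sz))_{t-b<s<t+n}$. This word has entropy $o(n)$. By Markov's inequality, for large $n$ its values of probability at least $\exp(-\varepsilon n/2)$ have total probability at least $1-\varepsilon$. They give a codebook of size at most $b\exp(\varepsilon n/2)\le\exp(\varepsilon n)$. By Birkhoff's theorem, $D_t=0$ outside a set of upper density at most $\varepsilon$. Apply this to a sequence of values $\varepsilon\to0$.

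For the Kronecker factor, fix $\varepsilon>0$. Countably many eigenfunctions generate $\mathcal K$. By martingale convergence, there are a finite vector of them, $\chi$, with $\chi\circ\sigma=\chi+\omega$, and a Borel map $\psi:\mathbb T^d\to\Theta^b$ such that $\mathbb ER_0(\psi(\chi))\ge v_b(\mathcal K)-\varepsilon$.

Approximate the point mass at the $l$-th letter of $\psi$, in $L^1$ of the law of $\chi$, by a continuous $g_l:\mathbb T^d\to\Delta(\Theta)$. For close enough approximations, the function $f=\sum_uR_0(u)\prod_lg_l(\chi)(u_l)$ has mean at least $v_b(\mathcal K)-2\varepsilon$. With a good offset $o$ for $f$, set

$$\nu_t=g_l\big(\chi(z)+(t-l)\omega\big)\quad\text{when }t\equiv o+l\pmod b,\quad1\le l\le b.$$

After interpolation in the last coordinate, this is a continuous function of $(t\omega,t/b)\in\mathbb T^{d+1}$. So $\nu$ is Fourier, and (4) gives $\liminf J_T(\nu)\ge(v_b(\mathcal K)-2\varepsilon)/b$. Letting $b\to\infty$ proves both lower bounds.

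**Step 2: the Fourier upper bound.** Let $\nu$ be trigonometric. Summing (4) over all $s<T$ gives

$$J_T(\nu)\le\frac1{bT}\sum_{s<T}\sum_uq_s(u)R_s(u)+\frac Hb+o(1),$$

where $q_s(u)=\prod_l\nu_{s+l}(u_l)$ is a trigonometric polynomial in $s$. By (F2), replacing $R_s(u)$ with $\mathbb E[R_0(u)|\mathcal K]\circ\sigma^s$ changes the right side by $o(1)$. The exceptional null set does not depend on $\nu$. Bounding the average over $u$ by the maximum and applying Birkhoff's theorem gives $\limsup J_T(\nu)\le(v_b(\mathcal K)+H)/b$. Let $b\to\infty$.

**Step 3: part 2.** Adjoin a two-sided i.i.d. noise sequence to $z$. Use $\sigma^tz$ and the noise at time $t$ to generate a table $Y_t$ that lists an outcome $(a,r,x')$ for every pair $(x,\theta)$. The process $Y$ is stationary and finite-valued. Together with the agent's seed, it determines the trajectory.

Let $\mathcal Y_s$ be the σ-field generated by $(Y_t)_{t\le s}$, and set

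$$v_{b,h}=\mathbb E\max_{u\in\Theta^b}\mathbb E[R_0(u)\mid\mathcal Y_{-h}].$$

By (F1), $\bigcap_h\mathcal Y_{-h}\subseteq\Pi$ up to null sets. Reverse martingale convergence and Jensen's inequality give

$$\lim_{h\to\infty}v_{b,h}\le v_b(\Pi)\le bV(\Pi).$$

For $s\ge h$, let $\tilde u$ be the word assigned to $(s,s+b]$ by the latest plan issued by time $s-h$. It is a function of $\mathcal Y_{s-h}$ and the independent seed. By stationarity, $\mathbb ER_s(\tilde u)\le v_{b,h}$.

Consider running $\tilde u$ from the actual state $x_{s+1}$ on the tables $Y_{s+1},\dots,Y_{s+b}$. Given $z$, the seed and the noise up to time $s$, its expected reward is at most $R_s(\tilde u)+H$. This run coincides with the actual one unless a retraining occurs in $(s-h,s+b)$. Hence

$$
\mathbb E\sum_{t=s+1}^{s+b}r_t\le v_{b,h}+H+b\,\mathbb P\big(\text{a retraining occurs in }(s-h,s+b)\big).
$$

Summing over $s$, an agent with retraining frequency at most $\varphi$ satisfies

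$$\limsup_T\bar J_T\le\frac{v_{b,h}+H}b+(b+h)\varphi.$$

Choose $b$ large, then $h$ large, then $\varphi$ small.

**Step 4: the compressible upper bound.** Let $\mathfrak A_h$ be the agent of Theorem 2(2) for the schedule $t_k=kh$, and let $f_h(z)=\liminf_TJ_T(\mathfrak A_h)$. By Theorem 2 and Step 1, almost surely

$$f_h\ge\sup_{\nu\ \mathrm{compressible}}\liminf_TJ_T(\nu)\ge V(\Pi).$$

Fatou's lemma and Step 3 give $\limsup_h\mathbb Ef_h\le V(\Pi)$. Thus $\inf_hf_h=V(\Pi)$ almost surely, which completes part 1.

**Step 5: part 3.** The inequality $f_h\ge V(\Pi)$ holds almost surely for each of the finitely many initial states. By Fatou's lemma, there is a multiple $n_h$ of $h$ such that

$$\mathbb E\min_{x_1}J_{n_h}(\mathfrak A_h)\ge V(\Pi)-1/h.$$

In phase $h=1,2,\dots$, perform $hn_{h+1}$ consecutive fresh runs of $\mathfrak A_h$, each of length $n_h$. By stationarity, each run has expected average reward at least $V(\Pi)-1/h$, whatever state it inherits. An unfinished run is a vanishing fraction of the elapsed time. This agent therefore attains $V(\Pi)$, and its retraining frequency is zero. ∎

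### A.6 Proof of Theorem 4

**Sufficiency in (b) and (c).** By Theorem 2 and Theorem 3(1), the corresponding agent has $\liminf_TJ_T$ at least equal to the benchmark, almost surely. Fatou's lemma gives the claim.

**Sufficiency in (a).** Use consecutive blocks, the $i$-th of length $i$. With probability $i^{-1/2}$, explore a uniformly chosen $\theta$ throughout block $i$. In that case, add $|\Theta|\,i^{1/2}$ times the block's total reward to the score of $\theta$. Otherwise, play the parameter that had the highest score at the last retraining before the block, counting completed blocks only.

After $j$ blocks, the elapsed time is $t=j(j+1)/2$. The sum of the conditional means of the score increments of $\theta$ is within $Hj$ of the return of playing $\theta$ for $t$ steps. The remaining martingale has variance $O(j^{7/2})=o(t^2)$. Thus the score divided by $t$ tends to $V_\theta$ in probability.

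Since the schedule is infinite, the parameter played in block $i$ maximizes $V_\theta$ with probability tending to one. By stationarity, for each $\theta$ the return $R_s(\theta,\dots,\theta)$ on block $i$, divided by $i$, tends to $V_\theta$ in $L^1$. The expected reward on block $i$ is therefore at least $i(V_{\rm fix}-o(1))$.

**Necessity in (a).** Suppose that the last retraining occurs at $t^*$. Consider the two stationary Bernoulli bandits with means $(1/3,2/3)$ and $(2/3,1/3)$. Their likelihood ratio up to time $t^*$ is at least $2^{-t^*}$. At every later step, the two probabilities of choosing the worse arm thus sum to at least $2^{-t^*}$. No agent attains $V_{\rm fix}$ in both.

**A category argument.** In the remaining cases, the environment at time $t$ is a fixed function of a bit $Z_t$, and $Z$ has a shift-invariant law $\mu$. Write $\mu[1]=\mu(Z_0=1)$, and let $\mathcal U$ be the open set of laws with $1/3<\mu[1]<2/3$.

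Fix an agent. Its value $\bar J_T(\mu)$ is the integral of a function of $Z_1,\dots,Z_T$, so it is defined and continuous on all invariant laws. For every $a$ and $N$, the set

$$O_N(a)=\{\mu\in\mathcal U:\ \bar J_T(\mu)<a\text{ for some }T\ge N\}$$

is therefore open. By Baire's theorem and (F3):

> $(\ast)$ If $O_N(a)$ is dense in $\mathcal U$ for every $N$, then some ergodic $\mu\in\mathcal U$ of zero entropy has $\liminf_T\bar J_T(\mu)\le a$.

**Necessity in (b).** If the condition fails, there is an integer $\ell\ge3$ such that $((\ell-2)n,\ell n]$ contains no retraining time for infinitely many $n$. This is clear for a finite schedule. Otherwise, $t_{k+1}\ge(1+c)t_k$ infinitely often for some $c>0$. We then take $\ell/(\ell-2)<1+c$ and $n=\lceil t_k/(\ell-2)\rceil$ for large such $k$.

Put $\varepsilon=1/(27\ell^2)$. Let a *safe* arm pay an independent Bernoulli reward of mean $1-\varepsilon$, and let a *risky* arm pay $Z_t$. Suppose that the agent attains $V(\mathcal K)$ whenever $\mu$ is supported on one periodic orbit.

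Fix such a law $\mu\in\mathcal U$. The whole process is $\mathcal K$-measurable, so

$$
V(\mathcal K)-\bar J_T(\mu)=\frac1T\sum_{t\le T}\Big(\varepsilon\,\mathbb P(\text{safe at }t,\ Z_t=1)+(1-\varepsilon)\,\mathbb P(\text{risky at }t,\ Z_t=0)\Big).
$$

The left side tends to zero. For $n$ as above and $T=\ell n$, the expected number of risky pulls in $((\ell-1)n,\ell n]$ is therefore at least $\mu[1]n-o(n)$. This is at least $n/3$ for large $n$. These pulls are decided by the seed and the observations up to time $(\ell-2)n$.

Define a law $\mu_n$ by cutting $\mathbb Z$ into segments of length $T$ at a uniform offset, and filling each segment from an independent sample of $\mu$. This law is shift-invariant, and $\mu_n\to\mu$ as $n\to\infty$.

With probability $1/\ell$, a segment ends at a time in $[(\ell-2)n,(\ell-1)n)$. Given this event, the observations up to time $(\ell-2)n$ have the same law as under $\mu$. The bits in $((\ell-1)n,\ell n]$ are independent of these observations and have mean less than $2/3$. Since rewards never exceed one,

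$$1-\bar J_T(\mu_n)\ge\frac1\ell\cdot\frac{(n/3)(1/3)}{\ell n}=3\varepsilon.$$

Periodic laws are dense by (F3), so every $O_N(1-2\varepsilon)$ is dense in $\mathcal U$. By $(\ast)$, some ergodic law satisfies

$$\liminf_T\bar J_T\le1-2\varepsilon<1-\varepsilon\le V_{\rm fix}\le V(\mathcal K).$$

**Necessity in (c).** Suppose that $\rho_h\ge c>0$ for all $h$, and consider the guessing game.

Stationary finite-order Markov laws with positive transition probabilities are dense in $\mathcal U$. To see this, mix a given law with a small amount of the fair-coin law, and then take the Markov law of order $k$ with the same marginals on $k+1$ consecutive coordinates.

For such a Markov law $\mu$, the probability $\mathbb P(Z_h=1\mid Z_t,\ t\le0)$ converges uniformly to $\mu[1]$ as $h\to\infty$. For large $h$, every guess made at an age greater than $h$ is thus wrong with probability at least $1/3$. It follows that $\bar J_T(\mu)<1-c/4$ for arbitrarily large $T$.

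By $(\ast)$, some ergodic law of zero entropy has $\liminf_T\bar J_T\le1-c/4$. For this law $Z$ is $\Pi$-measurable, so $V(\Pi)=1$.

**Part (d).** Suppose that an agent has retraining frequency zero in every ergodic environment. The Markov laws just considered have trivial Pinsker factor. In the guessing game, Theorem 3(2) gives

$$\limsup_T\bar J_T(\mu)\le\max\{\mu[1],1-\mu[1]\}<2/3$$

for each of them. By $(\ast)$, some ergodic law of zero entropy has $\liminf_T\bar J_T\le2/3$, whereas $V(\Pi)=1$. ∎
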